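\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Phase transitions in edge-weighted exponential random graphs: An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attractive two-parameter exponential random graphs have a curve of first order phase transitions that ends in a second order critical point. DeMuse, Larcomb and Yin showed this for non-degenerate edge-weight distributions on the unit interval, assuming that a certain expression in the cumulant generating function has only one zero. We give a short proof under the same hypotheses, starting from the definition of the model. The limiting normalization constant is obtained from Jensen's inequality and a fourth moment bound, without graph limits or a large deviation principle. The phase diagram then follows from one differential identity and the monotonicity of global maximizers in the parameters.
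\end{abstract}

\section{Introduction}
\label{intro}
The ties in a real network are seldom independent, and they often differ in strength. Exponential random graphs account for the dependence by rewarding the occurrence of chosen subgraphs, and their edge-weighted versions also allow for ties of varying strength. See Frank and Strauss \cite{FS} and Wasserman and Faust \cite{WF} for background, and Yin \cite{Yin2016}, Bhamidi et al.\ \cite{BCCD} and Bhattacharya et al.\ \cite{BDGZ} for weighted and colored extensions. When the network is large, a small change in the rewards can change its density abruptly.

For unweighted graphs, Chatterjee and Diaconis \cite{CD} used the large deviation principle of Chatterjee and Varadhan \cite{CV} to reduce the limiting normalization constant of an attractive model to a maximization over one real variable. From this formula Radin and Yin \cite{RY} derived the two-parameter phase diagram. Lubetzky and Zhao \cite{LZ} described the transition by a double tangent, and Aristoff and Zhu \cite{AZ} obtained finer properties of the transition curve. Yin \cite{Yin2016} extended the variational formula to weighted graphs and worked out the case of uniform weights. DeMuse, Larcomb and Yin \cite{DLY} then established the phase diagram for every non-degenerate weight distribution on $[0,1]$ that satisfies the single-zero Assumption recalled in Section \ref{maximization}. Their theorem, Theorem \ref{phase} below, is the subject of this paper.

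The existing proof has three stages. The first is the variational formula, quoted from \cite{Yin2016}, which rests on a large deviation principle in graphon space and hence on the regularity lemma. The second classifies the local maximizers of the scalar problem. It tracks two inflection points, constructs the two curves bounding a V-shaped region of parameters, and finds the transition inside that region by comparing areas. The third, which concerns the derivatives, is referred to \cite{RY}, where concentration in the cut metric is used.

The proof given here covers all three stages and quotes only textbook calculus and probability. For the variational formula we reveal the weights one at a time and replace each by its conditional mean. This device, together with the chain rule for entropy, was used by Dupuis and Medvedev \cite{DM} to prove a large deviation principle for unweighted graphs. They continue with an exponential martingale inequality, compactness of graphon space and lower semicontinuity of the rate function. Here a fourth moment suffices, and no limit object is needed, because the H\"older step of \cite{CD} can be applied to the conditional means at finite $n$. Other routes to mean-field formulas without graph limits, with much wider scope, are due to Chatterjee and Dembo \cite{CDe}, Eldan \cite{Eldan} and Augeri \cite{Augeri}.

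For the phase diagram we consider global maximizers only. The identity (\ref{key}) shows that two of them must lie on opposite sides of a fixed density $u_0$. Since maximizers increase with both parameters, the transition curve is the place where they jump over $u_0$. The inflection points, the V-shaped region and the comparison of areas all drop out. The identity is used in \cite{RY, Yin2016, DLY} at the inflection points, and in the unweighted case it reflects the change of variable $u\mapsto u^p$ of \cite{LZ}. The saving comes from applying it at the maximizers and letting monotonicity construct the curve.

Section \ref{background} defines the model and compares a random weighted graph with its conditional means. Section \ref{Legendre} collects what we need about the Cram\'er rate function. Section \ref{maximization} proves the variational formula and the phase transition theorem, and ends with an example showing that the Assumption cannot be omitted.

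\section{Background}
\label{background}
We identify an edge-weighted graph on $[n]=\{1,\dots,n\}$ with a symmetric matrix $x=(x_{ij})$ having entries in $[0,1]$ and zero diagonal. We write $x_e=x_{ij}$ for each of the $\binom n2$ edges $e=\{i,j\}$. The homomorphism density of a simple graph $H$ with vertex set $[m]$ is
\begin{equation}
\label{t}
t(H,x)=\frac{1}{n^m}\sum_{\phi:[m]\to[n]}\ \prod_{\{s,s'\}\in E(H)}x_{\phi(s)\phi(s')}.
\end{equation}

Throughout, $\mu$ is a probability measure on $[0,1]$ that is non-degenerate, meaning not a point mass. Under $\PR_n$, with expectation $\ER_n$, the weights $x_e$ are independent with law $\mu$. Let $H_1$ be a single edge and $H_2$ any finite simple graph with $p\geq2$ edges. For $\beta=(\beta_1,\beta_2)$ put $T(x)=\beta_1t(H_1,x)+\beta_2t(H_2,x)$. The exponential random graph and its normalization constant are given by
\begin{equation}
\label{pmf}
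\frac{d\PR_n^\beta}{d\PR_n}(x)=\exp\left(n^2\left(T(x)-\psi_n^\beta\right)\right),
\qquad
\psi_n^\beta=\frac1{n^2}\log\ER_n\exp\left(n^2T(x)\right).
\end{equation}
We study the attractive region $\beta_2\geq0$.

Fix an ordering of the edges. For a random weighted graph $x$ with any law, define the weighted graph $y$ of \emph{conditional means} by
\begin{equation}
\label{y}
y_e=\ER\left(x_e\mid x_{e'},\ e'<e\right).
\end{equation}
The two graphs have nearly the same densities. The proof combines the four-cycle count familiar from quasirandom graphs \cite{CGW} with the usual proof of the counting lemma \cite{LS}; compare \cite[Lemma 5.1]{DM}.

\begin{lemma}
\label{count}
For every random weighted graph $x$ on $[n]$ and every simple graph $H$ with $p$ edges,
$\ER\,|t(H,x)-t(H,y)|\leq p\,(2/n)^{1/4}$.
\end{lemma}

\begin{proof}
The symmetric matrix $D=x-y$ has entries in $[-1,1]$, and its operator norm satisfies
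\[
\|D\|^4\leq\operatorname{tr}D^4=\sum_{i,j,k,l}D_{ij}D_{jk}D_{kl}D_{li}.
\]
A term with $i\neq k$ and $j\neq l$ either contains a diagonal entry and vanishes, or involves four distinct edges. In the latter case it has mean zero, as we see by conditioning on all weights that precede the last of the four. At most $2n^3$ terms remain, so $\ER\|D\|\leq(2n^3)^{1/4}$.

Now change $x$ to $y$ in (\ref{t}), one edge of $H$ at a time. At the step for $\{s,s'\}$, fix the images of all other vertices and write $i=\phi(s)$, $j=\phi(s')$. No other edge of $H$ contains both $s$ and $s'$, so the product of the other factors has the form $v_iw_j$ with $v,w\in[0,1]^n$. The change at this step is thus an average of quantities $n^{-2}v^{\mathsf T}Dw$, each at most $\|D\|/n$ in absolute value. Hence $|t(H,x)-t(H,y)|\leq p\|D\|/n$.
\end{proof}

\section{Legendre transform and duality}
\label{Legendre}
Let $a<b$ be the smallest and largest points of the support of $\mu$. We do not require $a=0$ or $b=1$. The cumulant generating function and the Cram\'er rate function are
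\[
K(\theta)=\log\int e^{\theta z}\mu(dz),\qquad I(u)=\sup_{\theta\in\R}\left(\theta u-K(\theta)\right)\geq0.
\]
The function $K$ is analytic, and the tilted measure $\mu_\theta(dz)=e^{\theta z-K(\theta)}\mu(dz)$ has mean $K'(\theta)$ and variance $K''(\theta)>0$. This measure concentrates at $a$ as $\theta\to-\infty$ and at $b$ as $\theta\to\infty$. So $K'$ is an increasing bijection from $\R$ to $(a,b)$ with analytic inverse. For $u=K'(\theta)$ the supremum defining $I(u)$ is attained at $\theta$. It follows that $I$ is analytic on $(a,b)$, with
\begin{equation}
\label{duality}
I'(u)=\theta,\qquad I''(u)=\frac1{K''(\theta)},\qquad I'''(u)=-\frac{K'''(\theta)}{K''(\theta)^3}.
\end{equation}
In particular $I'$ tends to $-\infty$ at $a$ and to $+\infty$ at $b$. We also need the standard relation between $I$ and relative entropy.

\begin{lemma}
\label{entropy}
Let $\nu=\rho\,\mu$ be a probability measure with mean $u$, where $\rho$ is bounded away from $0$ and $\infty$. Then $a<u<b$ and $\int\log\rho\,d\nu\geq I(u)$.
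\end{lemma}

\begin{proof}
The first claim holds because $\nu$ and $\mu$ have the same support. For every $\theta$, Jensen's inequality gives
\[
\theta u-\int\log\rho\,d\nu\leq\log\int\frac{e^{\theta z}}{\rho(z)}\,\nu(dz)=K(\theta).\qedhere
\]
\end{proof}

\section{Maximization analysis}
\label{maximization}
We now determine the phase diagram, which is described in Theorem \ref{phase} and Corollary \ref{corollary}. The terminology is that of \cite{RY, DLY}.

\begin{definition}
Write $\psi_\infty^\beta=\lim_{n\to\infty}\psi_n^\beta$. The \emph{phases} are the maximal connected sets of parameters on which $\psi_\infty^\beta$ is analytic. The \emph{order} of the transition at a boundary point of a phase is the lowest order of a partial derivative of $\psi_\infty^\beta$ that fails to be continuous there.
\end{definition}

For $\beta\in\R^2$ and $a<u<b$, set
\[
L(u)=L(u;\beta)=\beta_1u+\beta_2u^p-\tfrac12I(u),\qquad\Psi(\beta)=\sup_{a<u<b}L(u;\beta).
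\]
Primes on $L$ denote derivatives in $u$. The following formula is the two-parameter case of \cite[Theorem 3.4]{Yin2016}. We prove it directly.

\begin{theorem}
\label{variational}
Let $\mu$ be a non-degenerate distribution on $[0,1]$ and let $\beta_2\geq0$. Then $\psi_\infty^\beta$ exists and equals $\Psi(\beta)$.
\end{theorem}

\begin{proof}
For the lower bound, take $u=K'(\theta)$ and let $\ER_\theta$ denote expectation for independent weights with law $\mu_\theta$. Changing measure and applying Jensen's inequality,
\[
n^2\psi_n^\beta=\log\ER_\theta\exp\Big(n^2T(x)-\sum_e\left(\theta x_e-K(\theta)\right)\Big)\geq n^2\,\ER_\theta T(x)-\binom n2I(u).
\]
All but a fraction $O(1/n)$ of the maps in (\ref{t}) are injective, so $\ER_\theta T(x)\to\beta_1u+\beta_2u^p$. Thus $\liminf\psi_n^\beta\geq L(u)$ for every $u\in(a,b)$.

For the upper bound, draw $x$ from $\PR_n^\beta$ and define $y$ by (\ref{y}). The density in (\ref{pmf}) factors as $\prod_e\rho_e$, where $\rho_e$ is the conditional density of $x_e$ with respect to $\mu$, given the earlier weights. Like the joint density, each $\rho_e$ is bounded away from $0$ and $\infty$. Lemma \ref{entropy}, applied to the conditional laws, gives $a<y_e<b$ and
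\[
n^2\left(\ER\,T(x)-\psi_n^\beta\right)=\sum_e\ER\log\rho_e\geq\sum_e\ER\,I(y_e).
\]
Since $\ER\,t(H_1,x)=\ER\,t(H_1,y)$, Lemma \ref{count} gives $\ER\,T(x)\leq\ER\,T(y)+p\beta_2(2/n)^{1/4}$. A product of $p$ non-negative numbers is at most the average of their $p$th powers. Using this in (\ref{t}), with $\beta_2\geq0$, we get
\[
T(y)\leq\frac2{n^2}\sum_e\left(\beta_1y_e+\beta_2y_e^p\right).
\]
These three inequalities combine to give
\[
\psi_n^\beta\leq\frac2{n^2}\sum_e\ER\,L(y_e)+p\beta_2\Big(\frac2n\Big)^{1/4}
\leq\Big(1-\frac1n\Big)\Psi(\beta)+p\beta_2\Big(\frac2n\Big)^{1/4}.\qedhere
\]
\end{proof}

The next condition is the standing hypothesis of \cite[Section 4]{DLY}.

\begin{assumption}
The function $A(\theta)=K'''(\theta)K'(\theta)+(p-2)K''(\theta)^2$ has exactly one real zero $\theta_0$.
\end{assumption}

Put $u_0=K'(\theta_0)$ and, as in \cite{DLY},
\begin{equation}
\label{critical}
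f(u)=\frac{uI''(u)}{2(p-1)}-\frac{I'(u)}2,\qquad
\beta^c=(\beta_1^c,\beta_2^c)=\left(-f(u_0),\ \frac{I''(u_0)}{2p(p-1)u_0^{p-2}}\right).
\end{equation}
Then $\beta_2^c>0$, and $\beta^c$ is the unique solution of the linear equations $L'(u_0;\beta)=L''(u_0;\beta)=0$.

\begin{theorem}[DeMuse, Larcomb and Yin \cite{DLY}]
\label{phase}
Let $H_2$ be a finite simple graph with $p\geq2$ edges, and let $\mu$ be a non-degenerate distribution on $[0,1]$ satisfying the Assumption. There is a continuous, strictly decreasing function $r$ on $(-\infty,\beta_1^c]$, with $r(\beta_1^c)=\beta_2^c$, whose graph $\Gamma$ has the following properties.
\begin{enumerate}
\item[(i)] In the half-plane $\beta_2\geq0$, the limit $\psi_\infty^\beta$ is analytic at every point off $\Gamma$.
\item[(ii)] Both $\partial\psi_\infty^\beta/\partial\beta_1$ and $\partial\psi_\infty^\beta/\partial\beta_2$ jump across $\Gamma$ at each of its points other than $\beta^c$.
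\item[(iii)] At $\beta^c$ the first derivatives exist. As $\beta\to\beta^c$ off $\Gamma$ they converge to their values at $\beta^c$, while $\partial^2\psi_\infty^\beta/\partial\beta_1^2$, $\partial^2\psi_\infty^\beta/\partial\beta_1\partial\beta_2$ and $\partial^2\psi_\infty^\beta/\partial\beta_2^2$ all tend to $+\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{corollary}
Under the same hypotheses, the half-plane $\beta_2\geq0$ contains just one phase. The transition is of first order along $\Gamma\setminus\{\beta^c\}$ and of second order at $\beta^c$.
\end{corollary}

Let $U(\beta)$ be the set of global maximizers of $L(\,\cdot\,;\beta)$ on $(a,b)$. Write $\beta\prec\beta'$ if $\beta_1\leq\beta_1'$, $\beta_2\leq\beta_2'$ and $\beta\neq\beta'$. We need two lemmas. The first consists of standard facts about parametrized maximization (see \cite{Topkis} for monotonicity in general) and does not use the Assumption.

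\begin{lemma}
\label{soft}
The set $U(\beta)$ is non-empty for every $\beta\in\R^2$, and the following hold.
\begin{enumerate}
\item[(a)] If $\beta^{(j)}\to\beta$ and $u_j\in U(\beta^{(j)})$, then every limit point of $(u_j)$ lies in $U(\beta)$.
\item[(b)] If $\beta\prec\beta'$, $u\in U(\beta)$ and $v\in U(\beta')$, then $u\leq v$.
\item[(c)] If $U(\beta)=\{u\}$, then $\Psi$ is differentiable at $\beta$ with gradient $(u,u^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{duality}), $L'$ is positive near $a$ and negative near $b$, uniformly for $\beta$ in a bounded set. For such $\beta$, maximizers therefore exist and lie in a common compact subinterval of $(a,b)$. Continuity of $L$ gives (a). For $u\in U(\beta)$ and $v\in U(\beta')$, testing each maximizer at the other parameter gives
\begin{equation}
\label{sandwich}
(\beta'-\beta)\cdot(u,u^p)\leq\Psi(\beta')-\Psi(\beta)\leq(\beta'-\beta)\cdot(v,v^p).
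\end{equation}
This implies (b), and together with (a) it implies (c).
\end{proof}

\begin{lemma}
\label{main}
Under the Assumption, the following hold.
\begin{enumerate}
\item[(a)] $U(\beta^c)=\{u_0\}$. If $u_0\in U(\beta)$ and $\beta_1\leq\beta_1^c$, then $\beta=\beta^c$.
\item[(b)] If $u<v$ both lie in $U(\beta)$, then $u<u_0<v$ and $\beta_1<\beta_1^c$.
\item[(c)] If $u\in U(\beta)$ and $\beta\neq\beta^c$, then $L''(u)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(K')^{p-1}$ is bounded and has positive derivative. Comparison with its tangent at $\theta_0$ shows that it is neither concave on $(-\infty,\theta_0]$ nor convex on $[\theta_0,\infty)$. Its second derivative is $(p-1)(K')^{p-3}A$, so the Assumption forces $A>0$ to the left of $\theta_0$ and $A<0$ to the right. By (\ref{duality}),
\[
f'(u)=-\frac{A(\theta)}{2(p-1)K''(\theta)^3}\qquad\text{for }u=K'(\theta).
\]
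Hence $f'<0$ on $(a,u_0)$ and $f'>0$ on $(u_0,b)$. Next, differentiating $L$ gives the identity
\begin{equation}
\label{key}
\beta_1+f(u)=L'(u)-\frac{uL''(u)}{p-1}=-\frac{u^p}{p-1}\left(\frac{L'(u)}{u^{p-1}}\right)',
\end{equation}
in which $\beta_2$ has cancelled from the left side. At a maximizer $L'=0$ and $L''\leq0$, so $\beta_1+f\geq0$ there, with equality only if $L''=0$.

(a) For $\beta=\beta^c$ the left side of (\ref{key}) is positive except at $u_0$. So $L'(u)/u^{p-1}$ is strictly decreasing, and $u_0$ is the only zero of $L'$. If $u_0\in U(\beta)$ and $\beta_1\leq\beta_1^c=-f(u_0)$, then equality holds in $\beta_1+f(u_0)\geq0$. Thus $L'(u_0)=L''(u_0)=0$, which means $\beta=\beta^c$.

(b) Since $L'(u)=L'(v)=0$, (\ref{key}) gives $\int_u^vw^{-p}(\beta_1+f(w))\,dw=0$. The integrand is not identically zero, so it is negative at some $w\in(u,v)$. Then
\[
f(u_0)\leq f(w)<-\beta_1\leq\min\{f(u),f(v)\}.
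\]
Hence $\beta_1<\beta_1^c$. Also $f$ is not monotone on $[u,v]$, so $u<u_0<v$.

(c) If $L''$ vanishes at a maximizer $u$, then so does $L'''$. Differentiating the first equality in (\ref{key}) gives $f'(u)=0$, so $u=u_0$. Again $L'(u_0)=L''(u_0)=0$, and $\beta=\beta^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}]
By Theorem \ref{variational} we may replace $\psi_\infty^\beta$ by $\Psi$, which is defined on all of $\R^2$.

\emph{The curve.} Let $\Gamma$ be the set of $\beta$ with $\beta_1\leq\beta_1^c$ for which $U(\beta)$ meets both $(a,u_0]$ and $[u_0,b)$. It is closed by Lemma \ref{soft}(a). By Lemma \ref{main}(a,b), it consists of $\beta^c$ and the parameters with more than one maximizer, and each of the latter has exactly two, $u_1^*<u_0<u_2^*$.

No two points of $\Gamma$ satisfy $\beta\prec\beta'$. Indeed, Lemma \ref{soft}(b) would make $u_0$ a maximizer at both, and then both would equal $\beta^c$ by Lemma \ref{main}(a). So $\Gamma$ is the graph of a strictly decreasing function $r$.

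To find the domain of $r$, fix $\beta_1<\beta_1^c$ and let $S$ be the set of $\beta_2$ for which some maximizer is at most $u_0$. Since $(\beta_1,\beta_2^c)\prec\beta^c$, Lemma \ref{soft}(b) gives $\beta_2^c\in S$. The set $S$ is bounded above, because for fixed $v\in(u_0,b)$ and large $\beta_2$,
\[
L(v)-L(u)\geq\beta_2(v^p-u_0^p)-|\beta_1|-\tfrac12I(v)>0\qquad\text{for all }u\in(a,u_0].
\]
Applying Lemma \ref{soft}(a) as $\beta_2$ tends to $\sup S$ from within $S$ and from above, we get $(\beta_1,\sup S)\in\Gamma$. Thus $r$ is defined on all of $(-\infty,\beta_1^c]$. Being monotone with a closed graph, it is continuous.

\emph{(i)} Off $\Gamma$ there is a single maximizer $u^*$, and $L''(u^*)<0$ by Lemma \ref{main}(c). For nearby parameters, the analytic implicit function theorem gives a unique zero of $L'$ near $u^*$, depending analytically on $\beta$. By Lemma \ref{soft}(a) this zero is the maximizer. So $u^*(\beta)$ and $\Psi(\beta)=L(u^*(\beta);\beta)$ are analytic off $\Gamma$.

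\emph{(ii)} Let $\beta$ approach a point of $\Gamma$ with maximizers $u_1^*<u_0<u_2^*$. Comparing $\beta$ with $(\beta_1,r(\beta_1))$ in Lemma \ref{soft}(b), we have $u^*\leq u_0$ below the curve and $u^*\geq u_0$ above it. By Lemma \ref{soft}(a), $u^*$ tends to $u_1^*$ in the first case and to $u_2^*$ in the second. Since $\nabla\Psi=(u^*,(u^*)^p)$ by Lemma \ref{soft}(c), the two first derivatives jump by $u_2^*-u_1^*>0$ and $(u_2^*)^p-(u_1^*)^p>0$.

\emph{(iii)} As $\beta\to\beta^c$ off $\Gamma$, Lemmas \ref{soft}(a) and \ref{main}(a) give $u^*\to u_0$. Hence $\nabla\Psi(\beta)\to(u_0,u_0^p)=\nabla\Psi(\beta^c)$. Differentiating $L'(u^*;\beta)=0$, we find as in \cite{RY} that
\[
\frac{\partial^2\Psi}{\partial\beta_1^2}=\frac1{|L''(u^*)|},\qquad
\frac{\partial^2\Psi}{\partial\beta_1\partial\beta_2}=\frac{p(u^*)^{p-1}}{|L''(u^*)|},\qquad
\frac{\partial^2\Psi}{\partial\beta_2^2}=\frac{p^2(u^*)^{2p-2}}{|L''(u^*)|}.
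\]
The denominators tend to $|L''(u_0;\beta^c)|=0$, and the numerators have positive limits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary}]
Parts (ii) and (iii) show that every point of $\Gamma$ is singular and give the orders of the transitions. It remains to see that the rest of the half-plane is connected. From a point above the curve we can move right until $\beta_1>\beta_1^c$ without meeting $\Gamma$. From any other point off the curve we can move straight down to the axis $\beta_2=0$, which is disjoint from $\Gamma$.
\end{proof}

\begin{remark}
For Bernoulli$(1/2)$ weights, $A(\theta)=u^2(1-u)(p-1-pu)$ with $u=K'(\theta)$. The Assumption holds with $u_0=(p-1)/p$, and (\ref{critical}) becomes the critical point found in \cite{RY},
\[
\beta^c=\left(\frac12\log(p-1)-\frac p{2(p-1)},\ \frac{p^{p-1}}{2(p-1)^p}\right).
\]
\end{remark}

\begin{remark}
It is noted in \cite{DLY} that several transition curves may occur without the Assumption. Here is an example in which one decreasing curve does not suffice. Take $p=2$ and $\mu=\frac1{10}\delta_0+\frac45\delta_{1/2}+\frac1{10}\delta_1$. Then $I$ is symmetric about $1/2$, $I''(1/2)=20$, and $I\leq\log10$ on $(0,1)$. With $s=u-1/2$, $h=\beta_1+\beta_2$ and $R(u)=I(u)/(2s^2)$,
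\[
L(u)-L(1/2)=hs+s^2\left(\beta_2-R(u)\right).
\]
The function $R$ tends to $5$ at $1/2$. Near $1$ it is increasing, because $I'\to\infty$, and its limit is at most $2\log10<5$. So it attains a minimum $c\in(0,5)$ on $(1/2,1)$. For $h=0$ and $\beta_2=c$, the point $1/2$ is an isolated global maximizer and there is another to its right. Hence $L''(w)>0$ for some $w>1/2$.

Fix any $\beta_2$ slightly below $c$. We still have $L''(w)>0$, so $w$ is not a maximizer for any $h$. At $h=0$ the only maximizer is $1/2$, while for large $h$ all maximizers exceed $w$. By Lemma \ref{soft}(a), some $h>0$ has maximizers on both sides of $w$, and by symmetry $-h$ also has more than one maximizer. By (\ref{sandwich}), $\Psi$ is not differentiable at either point. Thus every horizontal line in an interval of heights contains two singular points, which cannot happen if the singular set is the graph of a monotone function.
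\end{remark}

\end{document}
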